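# SHARP PARAMETRIC STABILITY OF FUZZY SUPPORT VECTOR MACHINES: ARBITRARY TOLERANCES AND SINGULAR KERNELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how far the fixed point set of the inexact projected gradient operator of a Fuzzy Support Vector Machine (FSVM) can move when each membership changes by at most $\epsilon$. For $N$ samples, penalty $C$, a positive definite kernel matrix and contraction rate $c$, Chaudhary [4] stated the Hausdorff bound $(6+4c)\sqrt N\,C\epsilon/(1-c)$ and asked for a tighter one. We show that this bound fails in general, and that the optimal bound, at every solver tolerance, is

$$\max\left\{\sqrt{N(N-1)},\ \sqrt{\frac{N(N-2)}{2(1-c^2)}}\right\}C\epsilon .$$

We then remove positive definiteness. For every kernel and every tolerance the distance is at most $10NC\epsilon/\sqrt{1-c_*^2}$, where the restricted rate $c_*$ is always less than one. This estimate is optimal up to an absolute factor for $N\ge3$, and it stays bounded as a Tikhonov regulariser vanishes.

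Keywords. Fuzzy Support Vector Machines, Data Dependence, Multi-valued Operators, Hausdorff Metric, Sharp Lipschitz Constants.

## 1. Introduction

The soft-margin SVM of Cortes and Vapnik [5] charges all margin violations at one rate. The Fuzzy SVM of Lin and Wang [13] multiplies the charge for sample $i$ by a membership $s_i$. Memberships are chosen heuristically, and solvers stop at a positive tolerance. One therefore wants to know how the whole set of acceptable solver outputs depends on $s$.

Chaudhary [4] describes this set as the fixed point set of a multi-valued projected gradient operator $T_s$. If the kernel matrix is positive definite, $T_s$ is a contraction with some rate $c<1$. Using data dependence theory for such contractions [12, 15], Theorem 3.11 of [4] asserts that

$$H(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s}))\le \frac{(6+4c)\sqrt N}{1-c}\,C\,\|s-\tilde s\|_\infty . \tag{1.1}$$

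That paper leaves open the best constant and the extension to general kernels. It also excludes singular kernel matrices, which arise for a linear kernel whenever samples outnumber features.

Much is known about *exact* solutions. They follow piecewise linear paths in the memberships [9]. Projections onto polyhedra [18] and solution sets of convex quadratic programs [10] are Lipschitz in the right-hand side. For strongly convex problems with linearly independent active constraints, Subotić, Hauswirth and Dörfler [16] give a bound involving the square root of the condition number; here it has order $N/\sqrt{1-c}$. Cánovas, Fukushima and Parra [3] give a formula for the local Lipschitz modulus of an individual program, while computing Lipschitz constants of parametric quadratic programs is APX-hard in general [11].

These results do not cover a positive tolerance, where the fixed point set is a sublevel set of a generally non-convex residual. The theory of approximate minimisers in [1] uses the objective gap instead, with constants that grow as the gap shrinks. The global error bound of Wang and Lin [17] allows singular kernels, but it measures distance to the exact solution set.

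We prove two stability theorems, both uniform in the tolerance. Theorem 3.7 replaces (1.1) by the exact worst-case constant for every $N$ and $c$. The factor $1/(1-c)$ improves to $1/\sqrt{1-c^2}$, whereas $\sqrt N$ must be corrected to order $N$: inequality (1.1) is false already for $N=38$. The key is a Pythagorean estimate, in which the displacement of the iterate and that of the feasible set add in squares. Theorem 3.10 treats all positive semi-definite kernels, including those for which $T_s$ is not a contraction.

Section 2 sets up the problem, and Section 3 proves the upper bounds. Section 4 constructs the extremal instances and the counterexample to (1.1). Section 5 records what remains open.

## 2. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(z,R)$ for a closed ball, and $\mathbf 1_S$ for the indicator vector of $S\subseteq\{1,\dots,N\}$.

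2.1. **The fuzzy SVM in signed coordinates.** Let $x_1,\dots,x_N$ lie in a real Hilbert space, so that any positive semi-definite kernel is allowed. Let $y_i\in\{-1,1\}$, with both labels present. Fix $C>0$ and $s\in[\sigma,1]^N$, where $\sigma>0$. Put $K_{ij}=\langle x_i,x_j\rangle$ and $Q_{ij}=y_iy_jK_{ij}$. The FSVM dual minimises $\frac12\alpha^TQ\alpha-\mathbf 1^T\alpha$ subject to $y^T\alpha=0$ and $0\le\alpha_i\le Cs_i$.

The isometry $z_i=y_i\alpha_i$ turns this into the minimisation of $\frac12z^TKz-y^Tz$ over

$$X_s=\mathcal H\cap\prod_{i=1}^N[l_i,u_i],\qquad \mathcal H=\Big\{z:\sum_i z_i=0\Big\}.$$

Here $[l_i,u_i]$ is $[0,Cs_i]$ if $y_i=1$ and $[-Cs_i,0]$ otherwise. In particular,

$$\sum_i l_i<0<\sum_i u_i. \tag{2.1}$$

The matrices $K$ and $Q$ have the same eigenvalues, and $\lambda_{\max}$ denotes the largest. The weight vector belonging to $z$ is $w(z)=\sum_i z_ix_i$.

2.2. **Multi-valued operators.** For non-empty compact sets, put $D(a,B)=\min_{b\in B}\|a-b\|$ and

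$$H(A,B)=\max\Big\{\max_{a\in A}D(a,B),\ \max_{b\in B}D(b,A)\Big\}.$$

**Theorem 2.1** (Kakutani [8]). *Let $X\subset\mathbb R^N$ be non-empty, compact and convex. A multi-valued map from $X$ to itself with closed graph and non-empty convex values has a fixed point.*

2.3. **Multipliers and projections.** Let $P$ be the orthogonal projection onto $\mathcal H$. Let $\mathcal H_S$ consist of the vectors of $\mathcal H$ supported in $S$, and let $\Pi_S$ be the orthogonal projection onto it. Thus $\Pi_Sv$ equals $v_i-\bar v_S$ on $S$ and vanishes elsewhere, where $\bar v_S$ is the mean of $v$ over $S$. If $|S|\le1$, then $\Pi_S=0$.

We use the necessity of the KKT conditions in two standard settings. The first is a $C^1$ objective with affine constraints. The second is a convex program with a feasible point that satisfies all non-affine constraints strictly [14, Theorem 28.2].

The box constraints at $z\in X_s$ contribute a *box multiplier* $\nu$, with $\nu_i>0$ only if $z_i=u_i$, and $\nu_i<0$ only if $z_i=l_i$. Call a vector $\nu$ *balanced* if $\min_i\nu_i\le0\le\max_i\nu_i$. By (2.1), every box multiplier is balanced. The KKT conditions also give, for each $g\in\mathbb R^N$, a scalar $b$ with

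$$\mathrm{Proj}_{X_s}(g)_i=\operatorname{median}(l_i,\ g_i-b,\ u_i)\qquad\text{for all }i. \tag{2.2}$$

## 3. Core Theoretical Contribution

3.1. **The selection operator and its rates.** Fix $\tau>0$ with $\tau\lambda_{\max}<2$, and a tolerance $\delta\ge0$. Put $M=I-\tau K$ and $G(z)=Mz+\tau y$.

**Definition 3.1** (Selection Operator [4]). For $z\in X_s$, let

$$T_s(z)=X_s\cap\mathbb B\big(\mathrm{Proj}_{X_s}(G(z)),\delta\big).$$

The set $\mathrm{Fix}(T_s)=\{z\in X_s:z\in T_s(z)\}$ is compact and contains the dual optimal set. The two coincide when $\delta=0$.

The rate in (1.1) is $c=\|M\|$, which equals one if $K$ is singular. Call $J$ *independent* if $\mathcal H_J\cap\ker K=\{0\}$, that is, if the family $(x_i)_{i\in J}$ is affinely independent. Define the *restricted rate*

$$c_*=\max\{\|M\xi\|:\ \xi\in\mathcal H_J,\ \|\xi\|\le1,\ J\text{ independent}\}.$$

Clearly $c_*\le c$. Diagonalising $K$ gives

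$$\|\xi\|^2-\|M\xi\|^2\ge\tau(2-\tau\lambda_{\max})\,\xi^TK\xi . \tag{3.1}$$

Since there are finitely many sets $J$, it follows that $c_*<1$ for every data set.

Throughout, $s,\tilde s\in[\sigma,1]^N$ satisfy $\|s-\tilde s\|_\infty\le\epsilon$, and tildes mark objects belonging to $\tilde s$. We abbreviate

$$e=C\epsilon,\qquad \gamma_k=\frac{N(N-k)}k,\qquad \Lambda(N,c)=\max\Big\{\sqrt{\gamma_1},\sqrt{\frac{\gamma_2}{1-c^2}}\Big\}.$$

Corresponding box endpoints differ by at most $e$.

3.2. **Foundational lemmas.** The first lemma measures the effect of the equality constraint.

**Lemma 3.2** (Centring Estimates). *Let $|F|=k\ge1$.*

(i) *If $\nu$ vanishes on $F$, then $\|\nu\|_1\le\sqrt{\gamma_k}\,\|P\nu\|$.*

(ii) *If $v\in\mathcal H$, $|v_i|\le e$ for $i\notin F$, and $U\supseteq F$, then*
$$\|\Pi_Uv\|^2\le\|\Pi_Fv\|^2+N^2e^2\Big(\frac1k-\frac1{|U|}\Big).$$

*Proof.* (i) The case $k=N$ is trivial. Otherwise,

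$$\|P\nu\|^2=\|\nu\|^2-\frac{(\sum_i\nu_i)^2}N\ge\Big(\frac1{N-k}-\frac1N\Big)\|\nu\|_1^2=\frac{\|\nu\|_1^2}{\gamma_k}.$$

(ii) The map $\Pi_U-\Pi_F$ is an orthogonal projection, and $\xi=(\Pi_U-\Pi_F)v$ has a constant value $a$ on $F$. Put $\Sigma=\sum_{i\in U}|\xi_i-a|$. Since $\xi\in\mathcal H_U$, we have $|U||a|\le\Sigma$. Hence

$$\|\xi\|^2=\langle\xi-a\mathbf 1,v\rangle\le e\big(\Sigma+(N-|U|)|a|\big)\le eN\Sigma/|U|.$$

Part (i), applied in $\mathbb R^U$, gives $\Sigma\le\sqrt{|U|(|U|-k)/k}\,\|\xi\|$. So $\|\xi\|^2\le N^2e^2(1/k-1/|U|)$. □

The next lemma reduces mixed coordinates to pure ones. Part (i) is an instance of the known principle that a weighted least squares solution is a convex combination of basic solutions [2]. We include a direct proof.

**Lemma 3.3** (Averaging).

(i) *Let $v\in\mathcal H$ satisfy $v_i=\omega_ia_i+(1-\omega_i)d_i$, where $0\ne\omega\in[0,1]^N$. For $F\neq\emptyset$, let $v^F\in\mathcal H$ agree with $d$ outside $F$ and differ from $a$ by a constant on $F$. Then $v$ is a convex combination of the $v^F$.*

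(ii) *Let $r\in\mathcal H$, let $\nu$ be balanced, and suppose $r_i\nu_i\ge0$ for all $i$. Put $h=r+\nu$ and $\nu^S=h-\bar h_S\mathbf 1-\Pi_Sh$ for $S\ne\emptyset$. Then $(r,\nu)$ is a convex combination of the pairs $(\Pi_Sh,\nu^S)$, and*

$$\|\Pi_Sh\|^2+\|P\nu^S\|^2=\|Ph\|^2,\qquad \|\nu^S\|_1\le\sqrt{\gamma_{|S|}}\,\|P\nu^S\|. \tag{3.2}$$

*In particular, taking $r=0$, every balanced $\nu$ satisfies $\|\nu\|_1\le N\|P\nu\|$.*

*Proof.* (i) Take independent Bernoulli variables $\chi_i$ with means $\omega_i$. Put $\mathcal F=\{i:\chi_i=1\}$ and $Y_i=\chi_ia_i+(1-\chi_i)d_i$. Then

$$|\mathcal F|\,v_i^{\mathcal F}=\sum_{j\ne i}(Y_i\chi_j-\chi_iY_j),$$

where the left side is read as zero if $\mathcal F=\emptyset$. The right side has expectation $\sum_{j\ne i}(v_i\omega_j-\omega_iv_j)=v_i\sum_j\omega_j$. Thus $v=\sum_F\pi_Fv^F$, with the convex weights $\pi_F=|F|\Pr(\mathcal F=F)/\sum_j\omega_j$.

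(ii) We need convex weights with $\sum_S\pi_S\Pi_Sh=r$ and $\sum_S\pi_S\bar h_S=0$. If $r\ne0$, the sign condition lets us write $r_i=\omega_ih_i$ and apply (i) with $a=h$, $d=0$. Then $v^S=\Pi_Sh$, and

$$\sum_S\pi_S\bar h_S=\frac{\sum_j\omega_jh_j}{\sum_j\omega_j}=0.$$

If $r=0$, use singletons at which the balanced vector $h$ is smallest and largest. Finally, $\nu^S$ vanishes on $S$. So $Ph=\Pi_Sh+P\nu^S$ is an orthogonal sum, and Lemma 3.2(i) applies. □

To handle a positive tolerance, we must control the displacement of a projection on every subset of coordinates.

**Lemma 3.4** (Moving Projections). *Let $p=\mathrm{Proj}_{X_s}(g)$, $\tilde p=\mathrm{Proj}_{X_{\tilde s}}(\tilde g)$, and*

$$R=\max\{\gamma_1e^2,\ \gamma_2e^2+\|g-\tilde g\|^2\}^{1/2}.$$

*Then $\|\Pi_S(p-\tilde p)\|^2+\gamma_{|S|}e^2\le R^2$ for every $S\ne\emptyset$.*

*Proof.* Put $v=p-\tilde p$, $m=|S|$ and $t=\max\{\|g-\tilde g\|,Ne/\sqrt2\}$. Since $\gamma_k=N^2/k-N$, we have $R^2=t^2+\gamma_2e^2$, and the claim becomes

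$$\|\Pi_Sv\|^2\le t^2+N^2e^2\Big(\frac12-\frac1m\Big). \tag{3.3}$$

A difference of two medians lies between the smallest and largest differences of their arguments. By (2.2), $v_i$ therefore lies in the convex hull of $[-e,e]$ and $a_i=g_i-\tilde g_i-b+\tilde b$. Write $v_i=\omega_ia_i+(1-\omega_i)d_i$ with $\omega_i\in[0,1]$ and $|d_i|\le e$.

The left side of (3.3) is convex in $v$. By Lemma 3.3(i), it suffices to prove (3.3) for those $v\in\mathcal H$ that admit a set $F$ of size $k\ge1$ with

$$|v_i|\le e\quad(i\notin F),\qquad\|\Pi_Fv\|\le t.$$

(If $\omega=0$, the original $v$ has this property for any singleton $F$.)

*Case 1: $|S\cap F|\ge2$.* Here $k\ge2$ and $j=|S\setminus F|\le m-2$, so

$$\frac1k-\frac1{k+j}\le\frac12-\frac1{2+j}\le\frac12-\frac1m.$$

Apply Lemma 3.2(ii) with $U=S\cup F$, and use $\|\Pi_Sv\|\le\|\Pi_Uv\|$.

*Case 2: $|S\cap F|\le1$.* Put $L=(t^2+N^2e^2/2)^{1/2}$, so that $L\ge Ne$. Since $|\bar v_F|\le(N-k)e/k$, each $i\in F$ satisfies

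$$|v_i|+e\le Ne/k+t\sqrt{1-1/k}\le L.$$

The last step is immediate for $k=1$. For $k\ge2$ it follows from Cauchy–Schwarz and $2/k^2+1-1/k\le1$.

Thus one coordinate in $S$ has modulus at most $L-e$, and the others have modulus at most $e$. On this box, $\|\Pi_S\cdot\|^2$ is largest at a vertex. Change the overall sign if necessary and add $e$ to every coordinate. The vertex then has one entry $L$, some number $q$ of entries $2e$, and all other entries zero. As $L\ge Ne\ge me$,

$$\|\Pi_Sv\|^2\le L^2+4qe^2-\frac{(L+2qe)^2}m\le L^2-\frac{L^2}m\le L^2-\frac{N^2e^2}m.$$

This is (3.3). □

**Lemma 3.5** (Pythagorean Estimate for Tolerance Sets). *In the notation of Lemma 3.4, for every $\delta\ge0$,*

$$H\big(X_s\cap\mathbb B(p,\delta),\ X_{\tilde s}\cap\mathbb B(\tilde p,\delta)\big)\le R.$$

*Proof.* For $\delta=0$, take $S=\{1,\dots,N\}$ in Lemma 3.4. Let $\delta>0$, let $z$ lie in the first set, and let $\tilde z$ be its nearest point in the second. The feasible point $\tilde p$ satisfies the ball constraint strictly, so the KKT conditions give

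$$z-\tilde z=r+P\nu,\qquad r=\theta(\tilde z-\tilde p),\quad\theta\ge0.$$

Here $\nu$ is a box multiplier at $\tilde z$, and $\theta=0$ unless $\|\tilde z-\tilde p\|=\delta$. Because $\tilde p\in X_{\tilde s}$, we have $r_i\nu_i\ge0$.

Put $v=p-\tilde p$ and $h=r+\nu$, so that $Ph=z-\tilde z$. From $\langle r,z-p\rangle\le\delta\|r\|=\langle r,\tilde z-\tilde p\rangle$ we get $\langle r,z-\tilde z\rangle\le\langle r,v\rangle$. The box endpoints differ by at most $e$, so $\langle\nu,z-\tilde z\rangle\le e\|\nu\|_1$. Lemma 3.3(ii) now yields

$$\|z-\tilde z\|^2\le\langle r,v\rangle+e\|\nu\|_1\le\max_{S\ne\emptyset}\Big(\|\Pi_Sh\|\,\|\Pi_Sv\|+e\sqrt{\gamma_{|S|}}\,\|P\nu^S\|\Big).$$

By Cauchy–Schwarz, (3.2) and Lemma 3.4, the right side is at most $R\|z-\tilde z\|$. Exchanging $s$ and $\tilde s$ completes the proof. □

The last lemma takes the place of contractivity when $K$ is singular.

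**Lemma 3.6** (Multiplier Bound). *Let $\rho\in\mathcal H$, let $\mu,\nu$ be balanced, and put $r=\rho+P\mu$. Suppose that $\mu_i\rho_i\ge0$ and $\nu_ir_i\ge0$ for all $i$, and that*

$$\|P(r+\nu-M\rho)\|\le1. \tag{3.4}$$

*Then $\|\mu\|_1+\|\nu\|_1\le10N/\sqrt{1-c_*^2}$. If $\nu=0$, then $\|\mu\|_1\le\Lambda(N,c_*)$.*

*Proof. Step 1: reduction to an independent set.* We argue as in Carathéodory's theorem. Let $J=\{i:\rho_ir_i\ne0\}$. If $J$ is not independent, choose $0\ne\xi\in\mathcal H_J\cap\ker K$. Replace $(\rho,r)$ by $(\rho+t\xi,r+t\xi)$, where $t$ has the least modulus for which some $\rho_i$ or $r_i$ with $i\in J$ becomes zero. No sign is reversed, and $M\xi=\xi$, so all hypotheses persist while $J$ shrinks.

We may therefore assume that $J$ is independent. Write $\hat\mu=P\mu$ and $\hat\nu=P\nu$. Outside $J$ one of $\rho_i,r_i$ vanishes, so

$$|\rho_i|,\ |r_i|\le|\hat\mu_i|\qquad(i\notin J). \tag{3.5}$$

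*Step 2: restricted coercivity.* Put $\eta=\sqrt{1-c_*^2}$ and $[\xi]=(\|\xi\|^2-\|M\xi\|^2)^{1/2}$. This is a seminorm bounded by $\|\xi\|$, and $[\xi]\ge\eta\|\xi\|$ on $\mathcal H_J$. We claim that, for $\xi\in\mathcal H$,

$$\eta\|\xi\|\le[\xi]+\|\xi-\Pi_J\xi\|\le[\xi]+\sqrt2\sum_{i\notin J}|\xi_i|. \tag{3.6}$$

The second inequality holds because $\xi-\Pi_J\xi$ has sum zero, is constant on $J$, and equals $\xi$ elsewhere. The first is trivial if $\Pi_J\xi=0$. Otherwise put $\theta=\|\Pi_J\xi\|/\|\xi\|\le1$ and $\xi'=\Pi_J\xi/\theta$. Expanding squares gives $\|\xi'-\theta\xi\|=\|\xi-\Pi_J\xi\|$, and so

$$\eta\|\xi\|=\eta\|\xi'\|\le[\xi']\le[\xi]+\|\xi-\Pi_J\xi\|.$$

*Step 3: an energy estimate.* Put $g=r+\hat\nu$ and

$$Z=\|g\|^2-\|M\rho\|^2=[\rho]^2+\|\hat\mu\|^2+\|\hat\nu\|^2+2\langle\mu,\rho\rangle+2\langle\nu,r\rangle.$$

All five terms are non-negative. By (3.4), $0\le\|g\|-\|M\rho\|\le1$, so $Z\le2\|g\|$.

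Let $a=\|\mu\|_1/N$ and $b=\|\nu\|_1/N$. Lemma 3.3 gives $a+b\le\|\hat\mu\|+\|\hat\nu\|\le\sqrt{2Z}$. Moreover $\sum_i(a-|\mu_i|)^2=\|\mu\|^2-Na^2\le\|\hat\mu\|^2$, and similarly for $\nu$. Write $a=|\mu_i|+(a-|\mu_i|)$, do the same for $b$, and use (3.5):

$$a\sum_{i\notin J}|\rho_i|\le\langle\mu,\rho\rangle+\|\hat\mu\|^2\le Z,\qquad b\sum_{i\notin J}|r_i|\le\langle\nu,r\rangle+\|\hat\nu\|\|\hat\mu\|\le\frac Z2.$$

Apply (3.6) to $\rho$ and to $r$. Since $[\rho]+\|\hat\mu\|+\|\hat\nu\|\le\sqrt{3Z}$, we obtain

$$\eta\|g\|\le\sqrt{3Z}+\sqrt2\min\Big\{\sum_{i\notin J}|\rho_i|,\ \sum_{i\notin J}|r_i|\Big\}.$$

Consequently,

$$\eta(a+b)\|g\|\le(\sqrt6+3/\sqrt2)Z\le5Z\le10\|g\|.$$

This proves the first assertion if $g\ne0$. If $g=0$, then $Z=0$ and $a=b=0$.

*Step 4: the case $\nu=0$.* The signs of $r$ no longer matter, so Step 1 can be run with $J=\{i:\rho_i\ne0\}$. Afterwards $\|M\rho\|\le c_*\|\rho\|$. Write $\Lambda=\Lambda(N,c_*)$ and apply Lemma 3.3(ii) to $(\rho,\mu)$, noting that $P(\rho+\mu)=r$.

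For $|S|\ge2$ we have $\gamma_{|S|}+c_*^2\Lambda^2\le\Lambda^2$. For $|S|=1$ we have $\Pi_S=0$ and $\gamma_1\le\Lambda^2$. Convexity, (3.2) and Cauchy–Schwarz therefore give $\|\mu\|_1+\Lambda c_*\|\rho\|\le\Lambda\|r\|$. Finally, $\|r\|-c_*\|\rho\|\le1$ by (3.4). □

3.3. **Sharp parametric stability.** Lemma 3.5 passes to fixed point sets without loss.

**Theorem 3.7** (Sharp Stability under Membership Perturbation). *Let $K$ be positive semi-definite and $\delta\ge0$. For every $z\in\mathrm{Fix}(T_s)$ there is $\tilde z\in\mathrm{Fix}(T_{\tilde s})$ with*

$$\|z-\tilde z\|^2\le\max\{\gamma_1e^2,\ \gamma_2e^2+\|M(z-\tilde z)\|^2\}. \tag{3.7}$$

*If $K$ is positive definite, then*

$$H(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s}))\le\max\left\{\sqrt{N(N-1)},\ \sqrt{\frac{N(N-2)}{2(1-c^2)}}\right\}C\epsilon. \tag{3.8}$$

*For each $N\ge2$, $c\in[0,1)$ and $\delta\ge0$, no smaller constant is valid for all instances.*

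*Proof.* For $\zeta\in X_{\tilde s}$, let $R(\zeta)$ be the number $R$ of Lemma 3.4 with $g=G(z)$ and $\tilde g=G(\zeta)$. Define

$$\Phi(\zeta)=T_{\tilde s}(\zeta)\cap\mathbb B(z,R(\zeta)).$$

Since $z\in T_s(z)$, Lemma 3.5 shows that $\Phi(\zeta)\ne\emptyset$. The values are convex. The graph is closed because $R$, $G$ and the projection are continuous. Theorem 2.1 gives $\tilde z\in\Phi(\tilde z)$, which is a fixed point of $T_{\tilde s}$ satisfying (3.7).

If $c<1$, then (3.7) implies that $\|z-\tilde z\|^2\le\gamma_1e^2$ or $(1-c^2)\|z-\tilde z\|^2\le\gamma_2e^2$. Symmetry gives (3.8). Optimality is proved in Proposition 4.1. □

**Corollary 3.8** (Weight Vectors). *For any positive semi-definite $K$ and any $\delta\ge0$,*

$$H\big(w(\mathrm{Fix}(T_s)),w(\mathrm{Fix}(T_{\tilde s}))\big)\le\max\Big\{\lambda_{\max}\gamma_1,\ \frac{\gamma_2}{\tau(2-\tau\lambda_{\max})}\Big\}^{1/2}C\epsilon.$$

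*For $\tau=1/\lambda_{\max}$ the right side is $\sqrt{\lambda_{\max}N(N-1)}\,C\epsilon$.*

*Proof.* With $\xi=z-\tilde z$, we have $\|w(z)-w(\tilde z)\|^2=\xi^TK\xi$. In the first alternative of (3.7), bound this by $\lambda_{\max}\|\xi\|^2$. In the second, use (3.1). □

**Remark 3.9** (Why Singular Kernels Need Another Argument). One might try to replace contractivity by an Ulam-Hyers bound $D(z,\mathrm{Fix}(T_s))\le A\,D(z,T_s(z))$. No such $A$ is uniform in $\delta$. Take $N=2$, $K=0$ and $\tau<C$, with both memberships equal to one. For $\delta<\sqrt2\tau$,

$$D(0,T_s(0))=\sqrt2\tau-\delta,\qquad D(0,\mathrm{Fix}(T_s))=\sqrt2C-\delta.$$

The ratio is unbounded as $\delta\uparrow\sqrt2\tau$.

3.4. **Parametric stability without positive definiteness.** The fixed point sets are nevertheless Lipschitz in $s$, uniformly in $\delta$. The proof combines Lemma 3.6 with classical barrier and penalty approximations [6].

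**Theorem 3.10** (Stability for Arbitrary Kernels). *For every positive semi-definite $K$ and every $\delta\ge0$,*

$$H(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s}))\le\frac{10N}{\sqrt{1-c_*^2}}\,C\epsilon. \tag{3.9}$$

*If $\delta=0$, the right side can be replaced by $\Lambda(N,c_*)\,C\epsilon$.*

*Proof. Step 1: smoothing the projection.* For $\theta\in[0,1]$, let $X(\theta)$ be the feasible set for the memberships $(1-\theta)s+\theta\tilde s$. Its endpoints $l_i(\theta),u_i(\theta)$ are affine in $\theta$, with slopes $l_i',u_i'\in[-e,e]$. For $\beta>0$, let $p=p_\beta(g,\theta)$ minimise

$$\tfrac12\|p-g\|^2-\beta\sum_i\big(\log(p_i-l_i)+\log(u_i-p_i)\big)$$

over the intersection of $\mathcal H$ with the open box. This intersection is non-empty by (2.1). The minimiser exists, is unique, and is characterised by

$$P(p-g+\phi)=0,\qquad\phi_i=\frac\beta{u_i-p_i}-\frac\beta{p_i-l_i}.$$

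If $p^0=\mathrm{Proj}_{X(\theta)}(g)$, the variational inequality for $p^0$ gives

$$\|p^0-p\|^2\le\langle g-p,p^0-p\rangle=\langle\phi,p^0-p\rangle\le N\beta. \tag{3.10}$$

Let $W$ be diagonal with entries $\beta(u_i-p_i)^{-2}+\beta(p_i-l_i)^{-2}$. The operator $I+PW$ is symmetric and positive definite on $\mathcal H$. By the implicit function theorem $p_\beta$ is smooth, with

$$(I+PW)\,\mathrm dp=P\,\mathrm dg+PWf\,\mathrm d\theta. \tag{3.11}$$

Here $f_i$ is a convex combination of $l_i'$ and $u_i'$, so $|f_i|\le e$.

*Step 2: a penalised problem.* Fix $z\in\mathrm{Fix}(T_s)$ and $\Gamma>10Ne/\sqrt{1-c_*^2}$. Minimise the $C^1$ function

$$\Psi(\zeta,\theta)=\sqrt{\|\zeta-z\|^2+\beta^2}-\Gamma\theta+\frac1\beta\Big(\|\zeta-p_\beta(G(\zeta),\theta)\|-\delta-\sqrt{N\beta}\Big)_+^2$$

over the polytope $\{(\zeta,\theta):0\le\theta\le1,\ \zeta\in X(\theta)\}$. We claim that every minimiser has $\theta=1$.

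Suppose that a minimiser has $\theta<1$. Let $r\in\mathcal H$ be the gradient of the last term with respect to the residual $\zeta-p$. It is a non-negative multiple of $\zeta-p$. Define $\rho\in\mathcal H$ by $(I+PW)\rho=r$, and put $\mu=W\rho$. Then $r=\rho+P\mu$. The vector $\mu$ has the signs of $\rho$ and is therefore balanced. By (3.11),

$$\langle r,\mathrm dp\rangle=\langle M\rho,\mathrm d\zeta\rangle+\langle\mu,f\rangle\,\mathrm d\theta.$$

Let $q$ be the gradient of the first term of $\Psi$, so that $\|q\|\le1$. The constraint $\theta\le1$ is inactive. The KKT conditions thus give a box multiplier $\nu=\nu^+-\nu^-$ at $\zeta$ with

$$P(q+r-M\rho+\nu)=0, \tag{3.12}$$

$$-\Gamma-\langle\mu,f\rangle-\langle\nu^+,u'\rangle+\langle\nu^-,l'\rangle\ge0. \tag{3.13}$$

Since $p$ lies in the box, $\nu_ir_i\ge0$. By (3.12), Lemma 3.6 applies. Then (3.13) yields

$$\Gamma\le e(\|\mu\|_1+\|\nu\|_1)\le\frac{10Ne}{\sqrt{1-c_*^2}},$$

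a contradiction.

*Step 3: passage to the limit.* By (3.10), $\Psi(z,0)=\beta$. A minimiser $(\zeta_\beta,1)$ therefore satisfies $\|\zeta_\beta-z\|\le\Gamma+\beta$ and, again by (3.10),

$$\|\zeta_\beta-\mathrm{Proj}_{X_{\tilde s}}(G(\zeta_\beta))\|\le\delta+2\sqrt{N\beta}+\sqrt{\beta(\Gamma+\beta)}.$$

Any cluster point as $\beta\downarrow0$ lies in $\mathrm{Fix}(T_{\tilde s})\cap\mathbb B(z,\Gamma)$. Let $\Gamma$ decrease to its lower bound and use symmetry to obtain (3.9).

If $\delta=0$, minimise the coercive function $\Psi$ over $\mathcal H\times[0,1]$ instead. Then $\nu=0$, so the second assertion of Lemma 3.6 allows any $\Gamma>\Lambda(N,c_*)e$. The cluster point $\zeta$ equals $\mathrm{Proj}_{X_{\tilde s}}(G(\zeta))$ and is therefore feasible. □

The constant in (1.1) diverges when a singular $K$ is replaced by $K+\lambda I$ and $\lambda\downarrow0$; see [4, Remark 3.7]. The actual sensitivity to memberships stays bounded.

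**Corollary 3.11** (Vanishing Regularisation). *Let $\lambda\ge0$ and $\tau(\lambda_{\max}+2\lambda)<2$. The operators built from $K+\lambda I$ with step $\tau$ satisfy (3.9), with $c_*$ computed from the unregularised matrix $K$ and the step $\tau'=\tau/(1-\tau\lambda)$. As $\lambda\downarrow0$, this bound converges to the finite bound for $\lambda=0$.*

*Proof.* We have $\tau'\lambda_{\max}<2$, and the linear part of $G$ is now $(1-\tau\lambda)M'$ with $M'=I-\tau'K$. In Step 2 above, put $\rho'=(1-\tau\lambda)\rho$ and $\mu'=\mu+\tau\lambda\rho$. Then $r=\rho'+P\mu'$, both new vectors have the signs of $\rho$, and $\|\mu\|_1\le\|\mu'\|_1$. Equation (3.12) becomes $P(q+r-M'\rho'+\nu)=0$. Apply Lemma 3.6 to $(\rho',\mu',\nu)$ and $M'$. The last assertion follows from the continuity of $c_*$ in the step size. □

## 4. Extremal Instances and Results

We test the bounds on instances that can be solved exactly. Two facts are used. First, $z\in X_s$ is dual optimal if $G(z)-z$ is a box multiplier plus a multiple of $\mathbf 1$. Second, when $c<1$, contractivity places $\mathrm{Fix}(T_s)$ within $\delta/(1-c)$ of the unique optimum $z^*$. Hence

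$$H(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s}))\ge\|z^*-\tilde z^*\|-\frac\delta{1-c}. \tag{4.1}$$

Every positive definite $K$ is the Gram matrix of $N$ points in $\mathbb R^N$, so all the instances below are linear FSVMs.

**Proposition 4.1** (Optimality). *Fix $N\ge2$, $c\in[0,1)$ and $\delta\ge0$. Over all instances with rate $c$ and positive memberships $s\ne\tilde s$,*

$$\sup\frac{H(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s}))}{C\|s-\tilde s\|_\infty}=\Lambda(N,c).$$

*The same holds over the instances with $c_*=c$, and the supremum is attained if $\delta=0$.*

*Proof.* The upper bound is (3.8). For the lower bound, take $y=(-1,1,\dots,1)$. In each family below, $s_i=a/C$ on a set $B$ and $s_i=1$ elsewhere, where $a>0$ is small.

*One free coordinate.* Let $B=\{2,\dots,N\}$, $\tau=C=1$ and $K=(1-c)I$. Put $v=(-(N-1),1,\dots,1)$ and $z(a)=av$. For small $a$ this point is feasible, and its coordinates in $B$ are at their upper bounds. Modulo multiples of $\mathbf 1$,

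$$G(z(a))-z(a)=\big(2-(1-c)Na\big)\mathbf 1_B.$$

So $z(a)$ is optimal, and $\|v\|^2=\gamma_1$. This family suffices if $N=2$ or $c=0$.

*Two free coordinates.* Let $N\ge3$, $c>0$ and $B=\{3,\dots,N\}$. Put

$$v^0=\tfrac N2\mathbf 1_B-\tfrac{N-2}2\mathbf 1,\qquad\xi=(-t,t,0,\dots,0),\qquad v=v^0+\xi,$$

where $t>0$ satisfies $2t^2=c^2\gamma_2/(1-c^2)$. Then $v^0\perp\xi$ and $\|v^0\|^2=\gamma_2$. Hence $\|v\|^2=\gamma_2/(1-c^2)$ and $\|\xi\|=c\|v\|$.

Let $V$ be the hyperplane reflection exchanging $cv$ and $\xi$. Set

$$M=cV,\qquad\tau=(1-c^2)t,\qquad K=(I-M)/\tau,\qquad C=2t.$$

The eigenvalues of $\tau K$ are $1\pm c$, and $Mv=\xi$, $M\xi=c^2v$. For small $a$, the point $z(a)=\xi+av$ is feasible and equals the upper bound $a$ on $B$. We have

$$\tau Kz(a)=(1-c^2)\xi+(a-c^2)v^0,\qquad\tau y=(1-c^2)\xi+\tau\mathbf 1_B.$$

Modulo multiples of $\mathbf 1$, it follows that

$$G(z(a))-z(a)=\big(\tau+\tfrac N2(c^2-a)\big)\mathbf 1_B.$$

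So $z(a)$ is optimal for small $a$.

In both families $M$ is $c$ times an isometry, so $c_*=c$. Two small values of $a$ give the ratio $\|v\|$ when $\delta=0$. For $\delta>0$, replace $(C,\tau,K)$ by $(LC,L\tau,K/L)$. This keeps $M$ and the memberships fixed and multiplies the optima by $L$. Let $L\to\infty$ in (4.1). □

Thus the zero-tolerance constant in Theorem 3.10 is exact, and (3.9) is within a factor $10\sqrt{2N/(N-2)}<25$ of optimal for $N\ge3$. The first family with $c=0$ and $\delta=0$ also attains the last bound of Corollary 3.8.

These families use small memberships. The failure of (1.1) needs neither small memberships nor unequal classes.

**Example 4.2** (A Counterexample to (1.1)). Let $N\ge38$ be even, with $N/2$ labels of each sign and $y_1=1$. Take $K=I$ and $\tau=C=1$, so that $c=0$ and $G\equiv y$. For $0\le a\le1/(2N)$, put $s_1=1$ and $s_i=\frac12-y_ia$ for $i\ge2$. All memberships exceed $0.48$. The optimum is

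$$z(a)=\tfrac12y-a\mathbf 1+Na\mathbf 1_{\{1\}},$$

with box multiplier $\nu_1=0$ and $\nu_i=\frac12(y_i-1)+Na$ for $i\ge2$.

Compare $a=0$ with $a=\epsilon=1/(2N)$. By (4.1), the Hausdorff distance is at least $\sqrt{N(N-1)}\,\epsilon-\delta$. For all sufficiently small $\delta\ge0$ this exceeds the value $6\sqrt N\epsilon$ in (1.1). The example also contradicts the projection estimate (3.11) of [4], on which the proof of (1.1) rests. A single free coordinate has to absorb the movement of the other $N-1$.

Table 1 evaluates the two constants. The constant of (1.1) is too small for large, well-conditioned problems and much too large as $c\to1$.

TABLE 1. Coefficients of $C\epsilon$, rounded

| $N$ | $c$ | Stated in (1.1) | Optimal value $\Lambda(N,c)$ |
|---|---|---|---|
| 100 | 0 | 60 (invalid) | 99.5 |
| 400 | 0.5 | 320 (invalid) | 399.5 |
| 100 | 0.9 | 960 | 160.6 |
| 100 | 0.999 | 99960 | 1565.6 |

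## 5. Conclusion

Theorem 3.7 settles the question of the best constant raised in [4]. It is $\Lambda(N,c)$, and it does not depend on the solver tolerance. Theorem 3.10 extends Lipschitz stability to singular matrices and arbitrary kernels, and Corollary 3.11 makes it uniform under vanishing regularisation. Infinite-dimensional feature spaces cause no difficulty, because only the $N\times N$ Gram matrix enters.

Three questions remain. We do not know the exact constant when $K$ is singular and $\delta>0$. We have not determined the exact constant when the lower membership bound $\sigma$ is prescribed, although Example 4.2 shows that order $N$ is necessary for $\sigma\le0.48$. Finally, $c_*$ is a maximum over subsets, like Hoffman's constant [7], and efficiently computable bounds for it would be useful.
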